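# A One-Third Barrier for Fair Max-Min Diversification with Submodular Utility in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We select $k$ points of a metric space under exact group quotas, aiming at both a large monotone submodular utility and a large minimum distance. We prove that no algorithm making $g(k)\,n^{O(1)}$ value queries can guarantee more than $1/3$ of the diversity of a target solution together with a constant fraction of its utility. At exactly $1/3$ of the diversity, a $1-1/e-\varepsilon$ fraction of the utility is attainable in fixed-parameter time. For the sum of the two objectives, the approximation threshold with this many queries and unlimited computation is exactly $\frac{3(e-1)}{5e-3}\approx0.4867$. Under randomized Gap-ETH, fixed-parameter algorithms cannot beat $\frac{3(e-1)}{7e-6}\approx0.3957$, even for coverage utilities.

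## 1 Introduction and problem definition

Consider a news service that assembles a short digest about an election. The articles should cover many topics, no two should be near-copies, and each outlet should contribute a prescribed number of them. Moumoulidou [12] models these demands by a submodular *utility*, a Max-Min *diversity* score and *fairness* constraints. Her two-round algorithm optimizes utility and diversity separately and keeps the better set. With $m$ groups it achieves the factor $\frac{1}{2(3m-1)}$. A digest is small, so one may hope to do much better by spending exponential time in its size. We determine how far this can go.

**Problem Definition:** The input is a set $\mathcal X$ of $n$ points divided into groups $\mathcal X_1,\dots,\mathcal X_m$, a metric $d$, a monotone submodular function $f:2^{\mathcal X}\to\mathbb R_{\ge0}$, a weight $\lambda>0$, and quotas $k_i\le|\mathcal X_i|$ with sum $k\ge2$. A set $S$ is *fair* if $|S\cap\mathcal X_i|=k_i$ for all $i$. Let $div(S)$ be the least distance between two points of $S$. The problem is

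$$\underset{S\text{ fair}}{\text{maximize}}\quad f(S)+\lambda\,div(S).\tag{1}$$

The case $f=0$ is *fair Max-Min diversification*.

Unless stated otherwise, $f$ is given by a value oracle, and queries and arithmetic have unit cost. An algorithm is *FPT* if it runs in time $g(k)\,n^{O(1)}$ for a computable function $g$. It is *query-efficient* if it makes $g(k)\,n^{O(1)}$ value queries, whatever its running time. Algorithms always output a fair set. They may be randomized, in which case their guarantee must hold with probability at least $2/3$. Throughout, $\kappa=1-1/e$.

**Results:**

- No query-efficient algorithm can guarantee more than $1/3$ of the diversity of a fair set together with a constant fraction of its utility. On our instances the fraction is $O(\log\log k/\log k)$. This needs no complexity assumption (Theorem 1).
- The barrier is sharp. An FPT algorithm keeps $1/3$ of the diversity and $\kappa-\varepsilon$ of the utility (Theorem 2).
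- For problem 1, the approximation threshold of query-efficient algorithms is exactly $\frac{3(e-1)}{5e-3}$. For FPT algorithms it is exactly $\frac{3\beta^*\kappa}{3\kappa+3\beta^*-1}$, where $\beta^*$ is the FPT threshold for $f=0$ (Theorem 3).
- Under randomized Gap-ETH, the one-third barrier holds for FPT algorithms on explicit coverage functions, and their factor for problem 1 is at most $\frac{3(e-1)}{7e-6}$ (Theorem 4).

## 2 Background and related work

**Diversity Maximization:** Ravi et al. [15] showed that $1/2$ is the optimal polynomial-time factor for one group and $f=0$, unless P = NP. With groups, Moumoulidou et al. [13] obtained $\frac1{3m-1}$ and Addanki et al. [1] obtained $\frac1{m+1}$. Recent constant factors use parameterized time. Mestre et al. [11] obtain $1/4$ in time $2^{O(k)}n^{O(1)}$, and Mahabadi et al. [9] obtain $1/6$ with $m$ as the parameter.

With a submodular utility and no groups, Dasgupta et al. [5] obtained $1/4$. Fahrbach et al. [6], who allow $|S|\le k$, obtain $1/2-\varepsilon$ and prove hardness at $0.5584$. As far as we know, the best earlier limits for problem 1 in our two models were inherited from its two terms. They are $1/2$ for FPT time (conditionally) and $\kappa$ for value queries.

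**Submodular Maximization:** The factor $\kappa$ is achievable under a matroid constraint [2]. It is optimal for value oracles [14] and, unless P = NP, for coverage functions [7].

Chekuri et al. [3] prove almost logarithmic hardness for submodular maximization over bipartite perfect matchings. This is the closest earlier lower bound, because choosing one point from each group and each of $k$ far-apart clusters is such a problem. That obstacle concerns algorithms that are efficient for large $k$. In FPT time, $\kappa-\varepsilon$ is achievable even for matroid intersections [16]. Our construction therefore cannot use clusters. Its new ingredient is a metric that forces consistency with a number of groups independent of the number of labels.

We borrow the hidden-set method from Nemhauser and Wolsey [14] and the partition system from Feige [7]. Recursive composition with a $1/H$ decay over $H$ levels comes from Halperin and Krauthgamer [8]. Our algorithm combines a discrete form of continuous greedy [2] with guessing in the spirit of Cohen-Addad et al. [4].

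**Label Cover:** An instance is a bipartite graph with left vertices $[L]$ and an alphabet at every vertex. Each edge $jv$ has a map $\pi_{jv}$ from the labels of the left vertex $j$ to those of the right vertex $v$. Only Theorem 4 uses the following result.

**Fact 1** (Manurangsi [10, Theorem 9]). *Assume randomized Gap-ETH, and fix an integer $D\ge2$ and $\delta>0$. No randomized algorithm running in time $g(L)$ times a polynomial in the input size distinguishes the following cases on bi-regular instances of right degree $D$.*

- *YES: some labeling $(a_j)$ of the left vertices makes the $D$ projections $\pi_{jv}(a_j)$ equal at every right vertex $v$.*
- *NO: every labeling makes them pairwise distinct at more than a $1-\delta$ fraction of the right vertices.*

## 3 Approach

We place the groups on cycles and let short distances forbid a label from increasing along a cycle. All labels on the cycle must then be equal. A wrong label conflicts with only one of its two neighbors, so correct choices lie at distance 3 from each other. Nested cycles enforce consistency on a tree, and the utility decays with the depth of that tree.

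**The metric:** Fix integers $L,q,H\ge2$. A *letter* is a pair $(j,a)\in\Sigma=[L]\times[q]$, with *row* $j$ and *label* $a$. The points are the strings $\mathcal X=\Sigma^H$. We also write a point as $(J,a)$, where $J\in[L]^H$ is its *address* and $a\in[q]^H$ is its label vector. Each address defines a group with quota 1. Thus

$$m=k=L^H,\qquad n=kq^H.$$

For $1\le h<H$, an *$h$-block* consists of all addresses with given first $h$ entries. Fix a permutation $\mathrm{next}_h$ of the addresses whose cycles are exactly the $h$-blocks. Join $(J,a)$ and $(J',a')$ by an undirected *edge of level $h$* if

$$J'=\mathrm{next}_h(J),\qquad a_i=a'_i\ \text{ for all } i<h,\qquad a_h<a'_h.$$

Let $d$ be the shortest-path distance in this graph, capped at 3. It is a metric.

**Definition 1.** *A fair set is* consistent *if, for every $h<H$, its points in any one $h$-block have the same $h$-th label.*

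Blocks are nested, so these points then agree on their first $h$ labels.

**Lemma 1.** *A fair set has diversity 3 if it is consistent and diversity 1 otherwise.*

*Proof.* Suppose that a fair set $S$ spans no edge. We prove consistency by induction on $h$. The points of $S$ in an $h$-block agree on their first $h-1$ labels. Since they span no edge of level $h$, their $h$-th label never increases along the cycle of $\mathrm{next}_h$. Hence it is constant. An inconsistent fair set therefore spans an edge and has diversity 1.

Now let $S$ be consistent. Take any point $y=(J,a')$, and let $(J,a)$ be the point of $S$ with the same address. Suppose that an edge of level $h$ joins $y$ to $s\in S$. The address of $s$ lies in the $h$-block of $J$, so the first $h$ labels of $s$ are $a_1,\dots,a_h$. Consequently $h$ is the first index at which $a'$ and $a$ differ. In particular $y\notin S$.

Moreover, the address of $s$ is $\mathrm{next}_h(J)$ if $a'_h<a_h$, and $\mathrm{next}_h^{-1}(J)$ if $a'_h>a_h$. So $y$ determines $s$. No two points of $S$ are adjacent or have a common neighbor, and $div(S)=3$. □

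**The utility:** A *selection* is a set $P\subseteq\Sigma$ with exactly one letter in each row. The set $P^H$ of all strings over $P$ is fair and consistent.

**Definition 2.** *A* base *is a monotone submodular function $b:2^\Sigma\to[0,1]$ with $b(\emptyset)=0$. It is a* coverage base *if $b(W)=\Pr[\bigcup_{\sigma\in W}A_\sigma]$ for events $A_\sigma$ in a finite probability space $U$, each of probability exactly $1/L$.*

For $z\in[0,1]^\Sigma$, let $B(z)=\mathbb E\,b(W)$, where $W$ contains each $\sigma$ independently with probability $z_\sigma$. For strings $w$ of length at most $H$ define

$$F_w(S)=\begin{cases}\mathbf 1[w\in S]&\text{if }|w|=H,\\ B\big((F_{w\sigma}(S))_{\sigma\in\Sigma}\big)&\text{if }|w|<H.\end{cases}$$

Let $f_b$ be the function at the empty string. Note that $F_w(S)$ depends only on the points of $S$ that extend $w$, and is zero if there are none.

**Lemma 2.** *Let $b$ be a base.*

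*(a) Every $F_w$, and hence $f_b$, is monotone and submodular with values in $[0,1]$.*

*(b) If $\theta\ge0$ and a selection $P$ satisfies $b(W)\ge\theta|W|/L$ for all $W\subseteq P$, then $f_b(P^H)\ge\theta^H$.*

*(c) Suppose that $b$ is a coverage base and $b(P)\le T\le3/4$ for all selections $P$. Then $f_b(S)\le T$ for every fair $S$, and $f_b(S)\le4/H$ for every consistent $S$.*

*Proof.* (a) The function $B$ is multilinear, and its partial derivatives are nonnegative and coordinatewise nonincreasing. Adding a point that extends $w\sigma$ changes only coordinate $\sigma$ of the argument of $B$. Its marginal value for $F_w$ is therefore $\partial_\sigma B$ times its marginal value for $F_{w\sigma}$. By induction from the leaves, both factors are nonnegative and do not increase as $S$ grows.

(b) We have $B(p\mathbf 1_P)\ge\theta p$ for $p\in[0,1]$. Apply this at each of the $H$ levels.

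(c) For a coverage base,

$$B(z)=\mathbb E_{u\in U}\Big[1-\prod_{\sigma:\,u\in A_\sigma}(1-z_\sigma)\Big].$$

Let $S$ be fair and put $z_\sigma=F_\sigma(S)$. A single point that starts with $\sigma$ has $F_\sigma$-value $L^{-(H-1)}$. Exactly $L^{H-1}$ points of $S$ start in row $j$, so subadditivity gives $\sum_a z_{(j,a)}\le1$.

In each row $j$, independently, choose at most one letter, taking $(j,a)$ with probability $z_{(j,a)}$. Row $j$ then fails to cover $u$ with probability

$$1-\sum_{a:\,u\in A_{(j,a)}}z_{(j,a)}\ \le\prod_{a:\,u\in A_{(j,a)}}(1-z_{(j,a)}).$$

Hence $f_b(S)=B(z)$ is at most the expected $b$-value of the chosen letters, which is at most $T$.

Next fix a selection $P$, and let $N(u)$ count the $\sigma\in P$ with $u\in A_\sigma$. Then $\mathbb EN=1$ and $\mathbb E(N-1)^+=1-b(P)\ge1/4$. For $p\in[0,1]$ we have $1-(1-p)^N\le pN-p^2(N-1)^+$, so

$$B(p\mathbf 1_P)\le p-\frac{p^2}4\le\frac{p}{1+p/4}.\tag{2}$$

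If $S$ is consistent, then at every $w$ the letters $\sigma$ with $F_{w\sigma}(S)>0$ lie in a single selection. By (2), monotonicity of $B$ and induction on $i$, we get $F_w(S)\le1/(1+i/4)$ whenever $|w|=H-i$. Taking $i=H$ finishes the proof. □

**The lower bound:** We now hide one valuable selection in the base.

**Theorem 1.** *Fix integers $c\ge1$ and $H\ge2$, a weight $\lambda>0$, and a randomized algorithm that makes at most $g(k)n^c$ value queries. There is an instance with $m=k=(cH^3)^H$ and distances in $\{1,2,3\}$ such that:*

- *some fair set has diversity 3 and utility at least $1-1/H$;*
- *with probability at least $1-1/H$, the output $S$ satisfies*

$$\big(div(S)=1\text{ and }f(S)\le\kappa+2/H\big)\quad\text{or}\quad\big(div(S)=3\text{ and }f(S)\le5/H\big).\tag{3}$$

*Proof.* Use the construction above with $L=cH^3$ and a large $q$, and put $t=cH$. Let $b_0(W)=1-(1-1/L)^{|W|}$. This is the coverage base of independent events. Every selection has value $1-(1-1/L)^L\le\min\{3/4,\ \kappa+1/L\}$.

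Define $\psi(0)=1$ and

$$\psi(s)-\psi(s+1)=\tfrac1L(1-\tfrac1L)^{\min\{s,t\}}\qquad(0\le s<L).$$

Then $\psi$ is nonnegative and decreasing, and $\psi(s)=(1-1/L)^s$ for $s\le t$. For a selection $P$ put

$$b_P(W)=1-(1-\tfrac1L)^{|W\setminus P|}\,\psi(|W\cap P|).$$

Write $s=|W\cap P|$. The marginal value of a new letter is $\frac1L(1-\frac1L)^{|W\setminus P|}$ times a second factor. That factor is $\psi(s)$ for a letter outside $P$ and $(1-\frac1L)^{\min\{s,t\}}$ for a letter in $P$. The marginals are thus nonnegative and nonincreasing in $W$, so $b_P$ is a base.

For $W\subseteq P$ we have $b_P(W)\ge(1-t/L)|W|/L$. Lemma 2(b) gives $f_{b_P}(P^H)\ge1-Ht/L=1-1/H$.

To make large queries uninformative, define

$$\hat f_P(S)=\min\Big\{1,\ f_{b_P}(S)+\frac{|S|}{Hk}\Big\},$$

and define $\hat f_0$ from $b_0$ in the same way. Both functions are monotone and submodular. Under $\hat f_P$, the set $P^H$ has diversity 3 and utility at least $1-1/H$. Under $\hat f_0$, every fair set satisfies (3), by Lemmas 1 and 2(c).

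Choose $P$ uniformly at random and fix any $S\subseteq\mathcal X$. If $|S|\ge Hk$, both functions equal 1. Otherwise at most $H^2k$ letters occur in the points of $S$, and the recursion evaluates the base only on subsets of these letters. Since $b_P(W)=b_0(W)$ when $|W\cap P|\le t$, the functions agree on $S$ unless $t+1$ of these letters lie in $P$. Any given $t+1$ letters lie in $P$ with probability at most $q^{-(t+1)}$. Therefore

$$\Pr_P\big[\hat f_P(S)\ne\hat f_0(S)\big]\le(H^2k/q)^{t+1}.\tag{4}$$

Fix the algorithm's coins and run it on $\hat f_0$. Its queries and its output are at most $g(k)k^cq^t+1$ sets, none depending on $P$. If $\hat f_P$ agrees with $\hat f_0$ on all of them, then the run on $\hat f_P$ is identical and its output satisfies (3). By (4), agreement fails with probability at most $1/H$ once $q$ is large enough. Averaging over the coins gives one $P$ for which $f=\hat f_P$ proves the theorem. □

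For fixed $c$ we have $H=\Theta(\log k/\log\log k)$, which gives the utility loss stated in Section 1. For fixed $H$ we have $c=k^{1/H}/H^3$. So keeping a constant fraction of the utility above the barrier needs $n^{k^{\Omega(1)}}$ queries.

**A matching algorithm:** We next show that the barrier disappears at exactly $1/3$.

**Theorem 2.** *For $0<\varepsilon<1$, a deterministic algorithm running in time $2^{O(k\log k+k/\varepsilon)}n^3$ computes a list of fair sets with the following property. For every fair set $O$, some listed set $S$ satisfies*

$$f(S)\ge(\kappa-\varepsilon)f(O)\qquad\text{and}\qquad div(S)\ge div(O)/3.$$

Create $k$ *slots*, giving each group as many as its quota, and let $R=\lceil1/\varepsilon\rceil$. Each call of Algorithm 1 starts with no picks and tries to make $R$ picks per slot. The random set $Y$ keeps each pick made so far in that call independently with probability $1/R$. A point may be picked repeatedly for the same slot. We start one call with $r=\gamma/3$ and $I=\emptyset$ for every pairwise distance $\gamma>0$.

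> **Algorithm 1** ANCHORED-GREEDY
>
> **Input:** a radius $r$, a set $I$ of slots, and an *anchor* $p_i\in\mathcal X$ for each $i\in I$.
>
> 1. For each slot $i$, let $C_i$ consist of the points $x$ of its group such that $d(x,p_j)\ge2r$ for all $j\in I\setminus\{i\}$ and, if $i\in I$, also $d(x,p_i)<r$.
> 2. In each of $R$ rounds, process the slots $i=1,\dots,k$. Call $x\in C_i$ *eligible* if its distance to every earlier pick of another slot is at least $r$. Pick an eligible $x$ maximizing $\mathbb E f(Y\cup\{x\})$. If no point is eligible, go to Step 4.
> 3. Among the sets formed by one pick per slot, add one of largest utility to the list.
> 4. For every slot $i\notin I$ and every pick $x$, recurse with the additional anchor $p_i=x$.

*Proof of Theorem 2.* Picks of different slots are at least $r>0$ apart. So every set listed in Step 3 is fair and has diversity at least $r$. For each $r$ there are $O((k^2R)^k)$ calls, and each expectation can be computed exactly with $2^{kR}$ queries. This gives the running time.

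Assign the points $o_1,\dots,o_k$ of $O$ to slots of their groups, and take $r=div(O)/3$. A call is *correct* if $d(p_i,o_i)<r$ for all $i\in I$. The initial call is correct. Consider a correct call with $|I|$ as large as possible.

We claim that every $o_i$ stays eligible for its slot throughout this call. First, $o_i\in C_i$, since $d(o_i,p_j)>3r-r$ for $j\in I\setminus\{i\}$. If $i\in I$, the picks of other slots are at least $2r$ from $p_i$, and hence more than $r$ from $o_i$. If $i\notin I$, a pick at distance less than $r$ from $o_i$ would give a correct call with more anchors in Step 4. The claim follows, and Step 2 completes.

Write $f(x\mid A)=f(A\cup\{x\})-f(A)$. Let $Y_s$ be the random set after round $s$, and let $V_s=\mathbb Ef(Y_s)$. The pick for slot $i$ in round $s$ raises $\mathbb Ef(Y)$ by at least $\frac1R\mathbb Ef(o_i\mid Y)\ge\frac1R\mathbb Ef(o_i\mid Y_s)$. Summing over $i$ gives $V_s-V_{s-1}\ge(f(O)-V_s)/R$. Thus

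$$V_R\ge\big(1-(1+1/R)^{-R}\big)f(O)\ge(\kappa-\varepsilon)f(O).$$

Finally, let $x_1,\dots,x_R$ be the picks of one slot, and let $Z$ be their random sample. For every set $A$, submodularity gives

$$\mathbb Ef(A\cup Z)\le f(A)+\frac1R\sum_sf(x_s\mid A)=\frac1R\sum_sf(A\cup\{x_s\}).$$

Replacing $Z$ by one uniformly random pick therefore does not lower the expected utility. Doing this slot by slot shows that Step 3 finds utility at least $V_R$. □

## 4 Evaluation of the approximation factor

We now compute what the barrier means for problem 1. For $\beta\in[1/3,1]$ let

$$\Phi(\beta)=\frac{3\beta\kappa}{3\kappa+3\beta-1}.$$

This function is continuous and strictly increasing, with

$$\Phi(1/3)=\frac13,\qquad\Phi(1/2)=\frac{3(e-1)}{7e-6},\qquad\Phi(1)=\frac{3(e-1)}{5e-3}.$$

For $\beta>1/3$, the weight $\lambda_\beta=\kappa/(3\beta-1)$ satisfies

$$\kappa+\lambda_\beta=3\beta\lambda_\beta=\Phi(\beta)(1+3\lambda_\beta).\tag{5}$$

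**Value oracles:** The *threshold* of a class of algorithms is the supremum of the approximation factors that its members achieve. Let $\beta^*$ be the threshold of randomized FPT algorithms for fair Max-Min diversification. Theorem 2 shows that the factor $1/3$ is achieved.

**Theorem 3.** *For problem 1 in the value oracle model:*

*(a) the threshold of query-efficient algorithms is $\Phi(1)$;*

*(b) the threshold of randomized FPT algorithms is $\Phi(\beta^*)$.*

*Proof. Achievability.* Let $S^*$ be optimal, and put $F=f(S^*)$ and $\Lambda=\lambda\,div(S^*)$. The best set listed by Theorem 2 has objective value at least $(\kappa-\varepsilon)F+\Lambda/3$. A $\beta$-approximation for diversity alone has objective value at least $\beta\Lambda$. As in [5, 12], return the better of the two sets.

Average the two bounds with weights $\mu=\Phi(\beta)/\kappa\le1$ and $1-\mu$. Since $\mu/3+(1-\mu)\beta=\Phi(\beta)$, the result is at least $(\Phi(\beta)-\varepsilon)(F+\Lambda)$. For (a), exhaustive search gives $\beta=1$ without value queries. For (b), let $\beta\ge1/3$ tend to $\beta^*$ through achievable factors.

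*Impossibility in (a).* Apply Theorem 1 with $\lambda=\lambda_1$. The optimum is at least $1+3\lambda-1/H$. By (3) and (5), the output has value at most $\Phi(1)(1+3\lambda)+5/H$ with probability at least $1-1/H$. Let $H$ grow.

*Impossibility in (b).* If $\beta^*=1$, use (a). Otherwise suppose that an algorithm $\mathcal A$ achieves a factor $\alpha>\Phi(\beta^*)$ in time $g(k)n^c$, with $c\ge1$ an integer. Choose $\beta\in(\beta^*,1)$ with $\Phi(\beta)<\alpha$, and set $\lambda=\lambda_\beta$. By (5), we can fix $H$ such that

$$\alpha(1+3\lambda-1/H)>3\beta\lambda+5/H.\tag{6}$$

We derive an FPT $\beta$-approximation for fair Max-Min diversification, which is a contradiction.

Let $\mathcal J$ be an instance of that problem with $n'$ points and total quota $k'$. Try every pairwise distance $\gamma$ as its optimum. Multiply its distances by $3/\gamma$ and cap them at 3. Add the points and groups from the proof of Theorem 1, whose total quota is the constant $k_0=(cH^3)^H$. Put the two parts at distance 3 from each other, and let the utility ignore the points of $\mathcal J$. Run $\mathcal A$ with the utility $\hat f_0$, which we can evaluate efficiently by its recursion.

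If $q\ge n'$, this run makes at most $g(k_0+k')(2k_0)^cq^t$ queries, where $t=cH$. Take $q$ to be the larger of $n'$ and a sufficiently large computable function of $k'$. The run then takes FPT time. By (4), with probability at least $5/6$ over a uniform selection $P$, the functions $\hat f_P$ and $\hat f_0$ agree on all queries and on the output $S$.

For the correct $\gamma$, the optimum under every $\hat f_P$ is at least $1+3\lambda-1/H$. On each such instance $\mathcal A$ succeeds with probability at least $2/3$. So, by (6), with probability at least $1/2$ our run satisfies

$$\hat f_0(S)+\lambda\,div(S)>3\beta\lambda+5/H.$$

If the added part of $S$ were inconsistent, the left side would be at most $\kappa+2/H+\lambda=3\beta\lambda+2/H$. Hence that part is consistent and $\hat f_0(S)\le5/H$. It follows that $div(S)>3\beta$. The points of $S$ in $\mathcal J$ therefore have original diversity greater than $\beta\gamma$. Running each guess twice and keeping the most diverse result gives success probability at least $3/4$. □

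**Coverage functions:** The barrier persists when each point comes with an explicit list of topics and $f(S)$ is the fraction of topics covered. Up to scaling, this is the utility with which [12] measures approximation factors. Here FPT means $g(k)$ times a polynomial in the input size.

**Theorem 4.** *Assume randomized Gap-ETH and fix $\varepsilon>0$. For explicit coverage utilities, even with all quotas equal to 1, no randomized FPT algorithm can do either of the following.*

*(a) Given that some fair set of diversity 3 covers all topics, find a fair set of diversity greater than 1 that covers an $\varepsilon$ fraction of them.*

*(b) Approximate problem 1 within the factor $\frac{3(e-1)}{7e-6}+\varepsilon$.*

*Proof.* Fix a large constant $H\ge20$, and take an instance from Fact 1 with $D=H$ and $\delta=1/H$. By duplicating labels, assume that every left alphabet is $[q]$ with $q\ge2$.

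An outcome of $U$ is a uniform right vertex $v$ together with a uniformly random map $\varphi$ from the labels of $v$ to its $D$ neighbors. Let $A_{(j,a)}$ be the event that $j$ is adjacent to $v$ and $\varphi(\pi_{jv}(a))=j$. By bi-regularity, its probability is $\frac DL\cdot\frac1D=\frac1L$. This defines a coverage base $b$.

In the YES case, the labeling gives a selection $P$ whose events cover every outcome. In the NO case, fix any selection. Given a vertex $v$ with pairwise distinct projections, the $D$ relevant events are independent and each has probability $1/D$. So every selection has value at most

$$1-(1-1/H)^H+1/H\le\kappa+2/H\le3/4.$$

The function $f_b$ is itself a coverage probability. A random *topic* consists of an independent outcome $u_w\in U$ for every string $w$ of length less than $H$. A point $\sigma_1\cdots\sigma_H$ covers the topic if $u_{\sigma_1\cdots\sigma_{h-1}}\in A_{\sigma_h}$ for all $h\in[H]$. Different subtrees use independent outcomes. By induction, $F_w(S)$ is therefore the probability that some point of $S$ extending $w$ passes all tests with $h>|w|$. In particular, $S$ covers the topic with probability $f_b(S)$.

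There are $n=(Lq)^H$ points, so a topic can be sampled in polynomial time. Sample $\lceil H^2\ln(20n^k)\rceil$ topics, where $k=L^H$, and let $f(S)$ be the fraction that $S$ covers. In the YES case $P^H$ covers all of them. In the NO case, apply Lemma 2(c), Hoeffding's inequality and a union bound over the at most $n^k$ fair sets. With probability at least $0.95$, every fair set has $f\le\kappa+3/H$ and every consistent set has $f\le5/H$. When $5/H<\varepsilon$, Lemma 1 shows that an algorithm for (a) would distinguish the two cases.

For (b), add one point for every letter, and make each row a new group of quota 1. Two new points are at distance $3/2$ if they share a row or project differently at a common right neighbor. All other distances involving a new point are 3. This is still a metric. The new points cover no topics. Take a rational $\lambda$ within $1/H$ of $2\kappa$.

In the YES case, $P^H$ together with the new points of $P$ has value $1+3\lambda$. In the NO case, every fair set contains two new points at distance $3/2$, so its value is at most

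$$\max\{\kappa+3/H+\lambda,\ \ 5/H+3\lambda/2\}=3\kappa+O(1/H).$$

The ratio tends to $3\kappa/(1+6\kappa)=\Phi(1/2)$ as $H$ grows. Both reductions take polynomial time and have total quota at most $L^H+L$. An FPT algorithm for either task would thus contradict Fact 1. □

**Price of fairness:** Without groups, a greedy algorithm keeps half of the utility at essentially half of the diversity [6]. Theorems 1 and 2 show that exact quotas change this for FPT algorithms: the largest share of the diversity compatible with a constant share of the utility is exactly one third.

We do not determine $\beta^*$, nor the best polynomial-time factor for problem 1. By Theorem 3(b), the constant in Theorem 4(b) is optimal if fair Max-Min diversification has FPT approximations with factors approaching $1/2$.
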